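\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}
\allowdisplaybreaks

\title{Digital Blind Box: A Short Proof of the Two-Database Capacity for Two, Three and Four Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In random symmetric private information retrieval (RSPIR), a user who sends no query obtains one of $K$ messages at random. The user learns nothing about the other messages, and no database learns which message was delivered. Wang and Ulukus found that, with two databases and messages of length $L$, the capacity is $\frac12$ for $K=2$ and $\frac13$ for $K=3,4$, and that the minimal common randomness is $L$ and $2L$, respectively. We give a short, self-contained proof of their theorem. One entropy inequality, applied to four answers found by averaging, yields all the lower bounds for answer sets of any size. For $K=4$ in characteristic two, which is the setting of the original scheme, Cramer's rule replaces a table of eight answers and sixteen decoding cases. A separate formula covers odd characteristic. We do not determine the capacity for $K\geq5$.
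\end{abstract}

\section{Introduction}

A blind box is a sealed package that holds one item from a known collection. The buyer does not choose the item, and the seller does not know which item was sold. Wang and Ulukus \cite{RSPIR} modeled its digital counterpart as random symmetric private information retrieval (RSPIR).

The model descends from private information retrieval (PIR) \cite{PIR}, which hides the index of a requested message from each database, and from symmetric PIR (SPIR) \cite{GIKM,SPIR}, which also hides the other messages from the user. RSPIR keeps both guarantees and removes the request. Query-free retrieval without database privacy is studied in \cite{RPIR}. Two-database RSPIR is also an instance of secure storage over graphs, for which \cite{LiSun,Li} characterize graphs with extremal storage and randomness rates.

The main theorem of \cite{RSPIR} gives the two-database capacity and the minimal common randomness for $K=2,3,4$ messages. The only earlier proof that we know is the one given there. Its converse begins with a sketched reduction to $K$ answers per database. It then treats $K=2$ by separate entropy calculations for download and randomness, imports $K=3$ from \cite[Theorem~2]{CDMS}, and passes to $K=4$ by an informal comparison of constraints. Its scheme for $K=4$ is a list of $24$ linear forms, for which reliability and privacy must be checked on $16$ answer pairs.

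In this paper, we shorten both halves of the proof. For the converse, we keep the idea of \cite{RSPIR,CDMS} of looking at two answers from each database, but we bound the \emph{joint} entropy of one pair by conditioning on the whole opposite pair. This takes three lines and controls download and randomness together. An averaging argument finds the four answers in any scheme, so no reduction in the number of answers or messages is needed. For achievability, the identity that gives the randomness bound also removes the privacy checks. The schemes for $K=2,3$ are those of \cite{RSPIR} in different variables. For $K=4$, a single formula decodes all $16$ pairs.

\section{RSPIR: Problem Formulation}

We use the model of \cite{RSPIR}, with entropies in $q$-ary units. Two non-colluding databases both hold $K\geq2$ independent messages $W_1,\dots,W_K$, each uniform on $\mathbb{F}_q^L$, and common randomness $\mathcal{S}$ that is independent of the messages. We write $W_{\bar k}$ for all messages other than $W_k$.

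The possible answers are $A_1,\dots,A_{M_1}$ for database $1$ and $B_1,\dots,B_{M_2}$ for database $2$. The databases draw uniform indices $a$ and $b$, independently of each other and of $(W_{1:K},\mathcal{S})$, and send $A_a$ and $B_b$. A scheme is valid if there is an $M_1\times M_2$ table of indices $\theta_{a,b}\in[K]$ such that, for each fixed $(a,b)$,
\begin{align}
&\text{[deterministic answer]} && H(A_a,B_b|W_{1:K},\mathcal{S})=0 \label{det}\\
&\text{[random reliability]} && H(W_{\theta_{a,b}}|A_a,B_b)=0 \label{rel}\\
&\text{[database privacy]} && I(W_{\bar\theta_{a,b}};A_a,B_b)=0 \label{dbp}
\end{align}
and, for each $k\in[K]$,
\begin{align}
\text{[user privacy]}\quad P(\theta_{a,b}=k|a)=P(\theta_{a,b}=k|b)=\tfrac1K. \label{up}
\end{align}
Thus, all $K$ indices occur equally often in each row and in each column of the table.

The download cost $D$ is the largest number of symbols in an answer pair, so $D\geq H(A_a,B_b)$ for all $a,b$. As in \cite{RSPIR}, the user is also told $a$ and $b$. These are not charged, because one choice of indices serves arbitrarily long messages. The capacity is the supremum of the rate $L/D$ over valid schemes.

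We will use one identity in both directions. If $(A_a,B_b)$ determines $W_k$, then $I(W_k;A_a,B_b|W_{\bar k})=L$, and the chain rule gives
\begin{align}
H(A_a,B_b)&=L+I(W_{\bar k};A_a,B_b)\notag\\
&\quad+H(A_a,B_b|W_{1:K}). \label{split}
\end{align}

\section{Main Results}

\begin{theorem}[Wang and Ulukus \cite{RSPIR}]\label{main}
Two-database RSPIR over any finite field $\mathbb{F}_q$ has capacity $\frac12$ and minimal common randomness $L$ for $K=2$. It has capacity $\frac13$ and minimal common randomness $2L$ for $K=3,4$. More precisely, with $m=\min\{K,3\}$, every valid scheme satisfies
\begin{align}
D\geq mL,\qquad H(\mathcal{S})\geq(m-1)L. \label{bounds}
\end{align}
One scheme meets both bounds for every $L$ if $K=2,3$, and for every even $L$ if $K=4$.
\end{theorem}

Section~\ref{converse} proves \eqref{bounds}, and Section~\ref{achievability} gives the schemes. Neither section uses an earlier result on PIR.

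\begin{remark}
The converse allows nonlinear schemes and arbitrary $M_1,M_2$. It also holds for $K\geq5$, where we make no claim of tightness.
\end{remark}

\begin{remark}
The four-message scheme in \cite{RSPIR} also works on blocks of two symbols. As printed, the schemes there for $K=3,4$ need characteristic two. For example, the pair $(A_2,B_3)$ of the three-message scheme delivers $W_1+2W_2$. In that setting, our proof ends with Section~\ref{even}. Section~\ref{odd} serves only to cover odd $q$ as well.
\end{remark}

\section{Converse Proof}\label{converse}

We first find a $2\times2$ subtable whose two diagonals have no index in common.

\begin{lemma}\label{rectangle}
Every table satisfying \eqref{up} has rows $a,a'$ and columns $b,b'$ such that the set $J=\{\theta_{a,b'},\theta_{a',b}\}$ has $m-1$ elements and contains neither $\theta_{a,b}$ nor $\theta_{a',b'}$.
\end{lemma}

\begin{Proof}
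Fix a column $b$, and number the rows so that $\theta_{k,b}=k$ for $k\in[K]$. Each column $c$ defines a map $k\mapsto\theta_{k,c}$ from $[K]$ to itself. By \eqref{up}, these maps have one fixed point on average. The map of column $b$ has $K>1$ fixed points, so the map $f$ of some column $b'$ has none. For $a,a'\in[K]$,
\begin{align}
\begin{pmatrix}\theta_{a,b}&\theta_{a,b'}\\ \theta_{a',b}&\theta_{a',b'}\end{pmatrix}
=\begin{pmatrix}a&f(a)\\ a'&f(a')\end{pmatrix}.
\end{align}
If $K=2$, take $a=1$ and $a'=2$. If $K\geq3$, it suffices to have $f(a)\notin\{a',f(a')\}$, since this forces $a\neq a'$ and $f$ has no fixed point. When $f$ is onto, such an $a$ exists for any $a'$. Otherwise, take $a'$ outside the image of $f$, and take $a=f(a')$.
\end{Proof}

Choose these rows and columns, and let $k=\theta_{a,b}$. Then,
\begin{align}
H(A_a,B_b)&\geq L+H(A_a,B_b|W_k,A_{a'},B_{b'}) \label{c1}\\
&\geq L+H(W_J|W_k,A_{a'},B_{b'}) \label{c2}\\
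&=L+(m-1)L. \label{c3}
\end{align}
Here, \eqref{c1} holds because $(A_a,B_b)$ determines $W_k$ and conditioning cannot increase entropy. Step \eqref{c2} holds because $(A_a,B_{b'})$ and $(A_{a'},B_b)$ together determine $W_J=(W_j)_{j\in J}$. Step \eqref{c3} is database privacy for $(A_{a'},B_{b'})$. Indeed, if $\theta_{a',b'}=k$, this pair determines $W_k$ and is independent of $W_J$. Otherwise, it is independent of $(W_k,W_J)$, and $k\notin J$.

Hence, $D\geq mL$. Moreover, \eqref{det}, \eqref{dbp} and \eqref{split} give
\begin{align}
H(\mathcal{S})&\geq H(A_a,B_b|W_{1:K})\notag\\
&=H(A_a,B_b)-L\geq(m-1)L,
\end{align}
which completes the converse.

\begin{remark}
The three-message argument in \cite{CDMS} needs $\theta_{a,b}=\theta_{a',b'}$ and $\theta_{a,b'}\neq\theta_{a',b}$. This pattern does not occur in the four-message table $\theta_{a,b}=a+b$ on $\mathbb{Z}_2^2$. Allowing $\theta_{a,b}\neq\theta_{a',b'}$ is what lets one argument cover both $K=3$ and $K=4$.
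\end{remark}

\section{Achievability}\label{achievability}

In each scheme, the messages and both answer sets are indexed by an abelian group $G$ of order $K$, and $\theta_{a,b}=a+b$. User privacy is then immediate. Database privacy will follow from counting symbols.

\begin{lemma}\label{count}
Suppose that \eqref{det} and \eqref{rel} hold, that $H(\mathcal{S})=D-L$, and that every answer pair, together with the messages, determines $\mathcal{S}$. Then \eqref{dbp} holds.
\end{lemma}

\begin{Proof}
The last term of \eqref{split} equals $H(\mathcal{S})=D-L$, while the left side is at most $D$. The mutual information in \eqref{split} is therefore zero.
\end{Proof}

We describe each scheme for one block. Longer messages are sent block by block, with the same $a,b$ and fresh common randomness. All common randomness symbols are independent and uniform on $\mathbb{F}_q$.

\subsection{Two and Three Messages}

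This is the second general scheme of \cite{RSPIR}, rewritten so that it works in any characteristic. It saves one symbol over the scheme of \cite{Upload}. Let $G=\mathbb{Z}_K$, $L=1$ and $\mathcal{S}=(S_1,\dots,S_{K-1})$. Both databases compute the symbol $S_0$ defined by $\sum_{j\in G}S_j=\sum_{j\in G}W_j$, and send
\begin{align}
A_a=(W_{a+j}-S_j)_{j\neq0},\qquad B_b=S_b.
\end{align}
The $K$ differences $W_{a+j}-S_j$ sum to zero, so the user knows all of them. Adding $B_b$ to the one with $j=b$ gives $W_{a+b}$. The messages and $A_a$ determine $\mathcal{S}$, so Lemma~\ref{count} applies with $D=K$ and $H(\mathcal{S})=K-1$. This meets \eqref{bounds} for $K=2,3$.

\subsection{Four Messages, Even $q$}\label{even}

Let $L=2$ and $G=\mathbb{F}_2^2\subseteq\mathbb{F}_q^2$, so that indices and messages are vectors in the same plane. With $T=\sum_{k\in G}W_k$, we have
\begin{align}
W_{a+b}+W_a+W_b+W_0&=\det(a,b)\,T \label{sum}\\
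&=\det(T,b)\,a+\det(a,T)\,b. \label{cramer}
\end{align}
For \eqref{sum}, if $a,b$ are distinct and nonzero, then $\det(a,b)=1$ and the four indices exhaust $G$. Otherwise, $\det(a,b)=0$ and the four terms cancel in pairs. Equation \eqref{cramer} is Cramer's rule, which holds for any three vectors in the plane.

Each coefficient in \eqref{cramer} is one symbol known to one database. We mask these coefficients in the manner familiar from conditional disclosure of secrets \cite{GKW,LVW}. Let $\mathcal{S}=(Z,S_1,S_2)$ with $Z\in\mathbb{F}_q^2$ and $S_1,S_2\in\mathbb{F}_q$, and send
\begin{align}
A_a&=\big(W_a+W_0+Z+S_1a,\ \det(a,T)+S_2\big),\\
B_b&=\big(W_b+Z+S_2b,\ \det(T,b)+S_1\big).
\end{align}
On receiving $A_a=(X,x)$ and $B_b=(Y,y)$, the user computes
\begin{align}
X+Y+xb+ya=W_{a+b},
\end{align}
since the masks cancel in pairs and \eqref{cramer} applies. Given the messages, $x$ and $y$ determine $S_2$ and $S_1$, and then $Y$ determines $Z$. Lemma~\ref{count} applies with $D=6=3L$ and $H(\mathcal{S})=4=2L$. This proves Theorem~\ref{main} for even $q$.

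\subsection{Four Messages, Odd $q$}\label{odd}

Here we superpose one code per message on a common mask, as is done in \cite{LiSun}. Let $L=2$ and $G=\mathbb{Z}_2^2$. Let $\chi_0=1$, and for $d\neq0$ let $\chi_d$ equal $1$ on $\{0,d\}$ and $-1$ on the rest of $G$. Then $\chi_k\chi_d=\chi_{k+d}$. Encode $W_k$ as the function $w_k:G\to\mathbb{F}_q$ with
\begin{align}
(w_k(10),w_k(01))=W_k,\quad w_k(11)=0,\quad \textstyle\sum_jw_k(j)=0. \notag
\end{align}
With $\mathcal{S}=(S_j)_{j\in G}$, the two databases form
\begin{align}
X_j&=S_j+\textstyle\sum_k\chi_k(j)\,w_k(a+j),\\
Y_j&=-S_j+\textstyle\sum_k\chi_k(j)\,w_k(b+k+j),
\end{align}
respectively, and send $A_a=(X_j)_{j\neq a}$ and $B_b=(Y_j+Y_b)_{j\neq b}$.

Let $\theta=a+b$. For $k\neq\theta$, the expression $w_k(a+j)+w_k(b+k+j)$ sums $w_k$ over a coset of $\{0,\theta+k\}$. The two coset sums are opposite, so as a function of $j$ this expression is a multiple of $\chi_{\theta+k}$. Hence, for some $c$ that does not depend on $j$,
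\begin{align}
X_j+Y_j=\chi_\theta(j)\big(2w_\theta(a+j)+c\big). \label{oddsum}
\end{align}
Let $v_b=-1$ and $v_j=1$ for $j\neq b$. The user knows $X_j+Y_j+Y_bv_j$ for the three indices $j\neq a$. On these indices, $v$ agrees with $\chi_\theta$ up to a common sign, so the extra term only changes $c$ in \eqref{oddsum}. The user thus knows the three values $2w_\theta(i)$, $i\neq0$, up to a common additive constant. Since $w_\theta(11)=0$ and $q$ is odd, they determine $W_\theta$.

Given the messages, the answers reveal $S_j$ for $j\neq a$ and $S_j+S_b$ for $j\neq b$, and hence all of $\mathcal{S}$. Lemma~\ref{count} again applies with $D=6$ and $H(\mathcal{S})=4$, which proves Theorem~\ref{main} for odd $q$.

\begin{thebibliography}{99}

\bibitem{RSPIR}
Z.~Wang and S.~Ulukus. Digital blind box: Random symmetric private information retrieval. arXiv:2205.07828, May 2022.

\bibitem{PIR}
B.~Chor, E.~Kushilevitz, O.~Goldreich, and M.~Sudan. Private information retrieval. \emph{Journal of the ACM}, 45(6):965--981, 1998.

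\bibitem{GIKM}
Y.~Gertner, Y.~Ishai, E.~Kushilevitz, and T.~Malkin. Protecting data privacy in private information retrieval schemes. In \emph{ACM STOC}, 1998.

\bibitem{SPIR}
H.~Sun and S.~A. Jafar. The capacity of symmetric private information retrieval. \emph{IEEE Trans. on Info. Theory}, 65(1):322--329, 2019.

\bibitem{RPIR}
S.~Kolby, L.~Roy, J.~Sternad, and S.~Yakoubov. Information-theoretic random-index PIR. In \emph{Conference on Information-Theoretic Cryptography}, 2025.

\bibitem{LiSun}
Z.~Li and H.~Sun. On extremal rates of secure storage over graphs. arXiv:2204.06511, April 2022.

\bibitem{Li}
Z.~Li. On the extremal source key rates for secure storage over graphs. arXiv:2601.07340, January 2026.

\bibitem{CDMS}
Z.~Wang and S.~Ulukus. Communication cost of two-database symmetric private information retrieval: A conditional disclosure of multiple secrets perspective. In \emph{IEEE ISIT}, 2022. arXiv:2201.12327.

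\bibitem{Upload}
Y.~Zhou, Q.~Wang, H.~Sun, and S.~Fu. The minimum upload cost of symmetric private information retrieval. In \emph{IEEE ISIT}, 2020.

\bibitem{GKW}
R.~Gay, I.~Kerenidis, and H.~Wee. Communication complexity of conditional disclosure of secrets and attribute-based encryption. In \emph{CRYPTO}, 2015.

\bibitem{LVW}
T.~Liu, V.~Vaikuntanathan, and H.~Wee. Conditional disclosure of secrets via non-linear reconstruction. In \emph{CRYPTO}, 2017.

\end{thebibliography}

\end{document}
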